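# Distribution-Free Serial Inventory Systems: Closed-Form Policies with Guarantees for Any Number of Stages

Claude

*Autonomous unpublished manuscript*

We consider the Clark–Scarf serial inventory system with linear costs, backorders, and independent and identically distributed (iid) demands of which only the mean $\mu$ and variance $\sigma^2$ are known. Let $b$ be the backorder cost, $H_1$ the holding cost of finished goods, and $A$ the area under the lower convex hull of holding cost plotted against lead time to the customer. Whenever $b\ge(\sigma/\mu)^2H_1$, we prove that the square of the minimax time-average cost lies between $2A\sigma^2(b-H_1/2)$ and $2A\sigma^2(b+10H_1)$. The constants do not depend on the number of stages or on the lead times, and both players' strategies are explicit. If the hull is evenly spaced, the upper bound improves to $2A\sigma^2b$. The firm's policy is then within 2.7% of minimax at a newsvendor ratio of 0.9.

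The analysis starts from an exact representation: for every demand distribution, the optimal cost of a serial system is the value of an optimal stopping problem with a prescribed stopping distribution. We also identify long chains in which the game is solved exactly in the limit, with the newsvendor ratio bounded away from one.

Key words: Multi-echelon inventory, distributionally robust optimization, closed form, optimal stopping

## 1. Introduction

Two models of Scarf are standard in inventory theory. The first gives the order quantity that protects a single location against every demand distribution with a given mean and variance (Scarf 1958). The second gives the optimal policy for a chain of locations when the distribution is known (Clark and Scarf 1960). Combining them is difficult because one unknown distribution enters every stage of a nested recursion. Its convolutions at different stages cannot be chosen separately.

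Li, Liang, Fu, and Teo (2023) formulated the iid mean-variance problem with a lead time as a steady-state game between a firm and Nature. They derived closed forms for one location, and for a two-echelon system that decomposes because shortages are expedited. They observed that a variant of the serial system arises without expediting, and left it open. This paper treats the serial game with any number of stages. Our bounds hold at each given backorder cost and do not deteriorate as the chain grows.

### 1.1 Literature Review

For a known distribution, echelon base-stock policies are optimal (Clark and Scarf 1960, Federgruen and Zipkin 1984). Chen and Zheng (1994) gave a proof through lower bounds, and van Houtum and Zijm (1991) characterized the optimal levels by newsvendor-type equations. Our representation builds on both ideas. Its stopping problem is of the kind studied by Anulova (1980) and Beiglböck et al. (2018), where first-passage rules play the same role.

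Shang and Song (2003, 2006) developed newsvendor bounds and closed-form approximations. Closest to our question, Gallego and Özer (2005) used Scarf's bound to obtain an *approximate* distribution-free upper bound for serial systems. In the notation below it equals $\sigma\sqrt{b\sum_jH_jL_j}$, apart from in-transit costs. Gallego et al. (2007) developed bounds and heuristics for distribution systems.

Mean-variance models mostly concern one location (Gallego and Moon 1993, Li et al. 2023, Li and Prokhorov 2024). Other multiperiod robust models use uncertainty sets (Bertsimas and Thiele 2006, Mamani et al. 2017) or martingale demand (Xin and Goldberg 2022). Our proofs use the second-moment argument of Kingman (1962) and the shortfall recursions of Glasserman and Tayur (1994). Capped base-stock policies were studied for lost sales by Xin (2021).

### 1.2 Our Contributions

The robust results assume iid demand and $b\ge(\sigma/\mu)^2H_1$.

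- We bound the value of the serial game from both sides by $\sigma\sqrt{2A(b+O(H_1))}$, with absolute constants (Theorem 1). The lower bound applies to all policies, including those that know the distribution.

- We express the Clark–Scarf optimal cost as an optimal stopping value, for every demand distribution with a finite mean (Proposition 1).

- We give a capped policy whose cost never exceeds $\sqrt2$ times the Gallego–Özer expression (Proposition 4). The factor $\sqrt2$ cannot be lowered. In an infinite-dimensional family of long chains, this policy is minimax in the limit (Proposition 5).

- We show that restricting Nature to two-point distributions can understate the value of an $N$-stage game by a factor arbitrarily close to $\sqrt N$ (Corollary 2).

We do not determine the exact value of a general finite chain, and we do not treat systems with several retailers.

## 2. The Serial Model with Constant Lead Times

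### 2.1 Known Demand Distribution

Stage 1 serves customers, stage $j$ orders from stage $j+1$, and stage $N$ has an unlimited supplier. In each period, shipments arrive, orders are placed, demand occurs, and costs are charged. Let $L_j\ge1$ be the integer lead time into stage $j$, where $L_1$ includes the review period. Put $T_j=L_1+\dots+L_j$, $T_0=0$, and $T=T_N$.

On-hand stock at stage $j$ costs $H_j$ per unit per period, where $H_1>\dots>H_N>H_{N+1}=0$. Write $h_j=H_j-H_{j+1}$. Backorders cost $b>0$ per unit per period. As in Li et al. (2023), stock in transit is not charged.

Demands $D_1,D_2,\dots$ are iid and nonnegative, with distribution $F$ and mean $\mu$. Write $D[s,t)=D_s+\dots+D_{t-1}$. Let $Y_j(t)$ be the echelon inventory position of stage $j$ after ordering in period $t$. The system starts empty, so all quantities vanish for $t\le0$. On-hand stocks and backorders satisfy

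$$
\begin{aligned}
I_1(t)-B(t)&=Y_1(t-L_1)-D[t-L_1,t),\\
I_j(t)&=Y_j(t-L_j)-D[t-L_j,t)-Y_{j-1}(t)\ge0\qquad(j\ge2).
\end{aligned}\tag{2.1}
$$

Here $I_1(t)$ and $B(t)$ are the positive and negative parts of the net stock at the end of period $t-1$.

A policy $\pi$ chooses $Y_j(t)\ge Y_j(t-1)-D_{t-1}$ subject to (2.1), using past demands and independent randomization. Let $M(\pi|F)$ be the upper limit of its expected average cost, and let $M^*(F)=\inf_\pi M(\pi|F)$. An echelon base-stock policy raises each $Y_j(t)$ as close to a level $s_j$ as upstream stock permits.

Let $\xi_1,\xi_2,\dots$ be iid random vectors, called *marks*. Each mark contains a demand with distribution $F$ and possibly some extra randomness. Let $X_i$ be the demand in $\xi_i$ minus $\mu$, and let $S_n=X_1+\dots+X_n$. A *stopping rule* is a random index $J\in\{1,\dots,N,\infty\}$ such that $\{J=j\}$ is determined by $\xi_1,\dots,\xi_{T_j}$. We call the rule *calibrated* if

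$$\Pr(J=j)=\frac{h_j}{b+H_1},\qquad j=1,\dots,N.$$

**Proposition 1** *For every nonnegative demand distribution with a finite mean,*

$$M^*(F)=(b+H_1)\max E\left[S_{T_J};\,J<\infty\right],\tag{2.2}$$

*where the maximum is over all marks and calibrated stopping rules.*

The index $i$ runs backward in time. The optimal rule identifies the stage nearest to the customer whose echelon level fails to cover the relevant demand. For a fixed rule, the expression in (2.2) is linear in the demands. This linearity lets us solve Nature's side of the game.

### 2.2 Unknown Demand Distribution

Let $\Omega$ be the set of nonnegative distributions with mean $\mu>0$ and variance $\sigma^2>0$, and put $\rho=\sigma/\mu$. We assume the counterpart of the condition in Li et al. (2023):

$$b\ge\rho^2H_1.\tag{2.3}$$

The lower and upper values of the game are

$$\underline Z=\sup_{F\in\Omega}M^*(F),\qquad \overline Z=\inf_\pi\sup_{F\in\Omega}M(\pi|F).$$

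The firm knows $F$ in the first problem and must commit before Nature in the second. Hence $\underline Z\le\overline Z$.

Plot the points $P_j=(T_{j-1},H_j)$ for $j=1,\dots,N+1$. Let $A$ be the area under their greatest convex minorant on $[0,T]$, which we call the *hull*. The hull is *evenly spaced* if it is a polygon through some of the $P_j$ with abscissas $0,g,2g,\dots,T$, for some integer $g$. This covers equal lead times with $h_1\ge\dots\ge h_N$. It also covers every system whose hull is a single segment.

**Theorem 1** *Assume (2.3), and let $r=H_1/b$. For any number of stages and any lead times,*

$$2A\sigma^2\left(b-\frac{H_1}{2}\right)\le2A\sigma^2\,b\,\frac{\ln(1+r)}{r}\le\underline Z^2\le\overline Z^2\le2A\sigma^2\,\hat b,\tag{2.4}$$

*where $\hat b=\min\{2b,\ b+10H_1\}$. If the hull is evenly spaced, one may take $\hat b=b$.*

The theorem has three implications. First, one number, $A$, summarizes the lead times and holding costs, and the ratio of the two bounds is controlled by the newsvendor ratio $b/(b+H_1)$ alone. Second, knowing the distribution improves the worst case by at most this same ratio.

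Third, the hull tells the firm where to keep stock. A stage whose point lies above the hull can forward each unit on arrival. Removing such stages and adding their lead times gives a shorter serial system, which we call the *reduced system*. Each of its policies is a policy for the original system with the same cost.

### 2.3 Nature's Strategy

Let $\phi$ be the greatest convex minorant on $[0,T]$ of the points $(T_{j-1},\ln(1+H_j/b))$, $j=1,\dots,N+1$. Define

$$\beta_i=e^{\phi(i)-\phi(i-1)},\qquad G(u)=\sum_{i=1}^T\left(1-\frac{\mathbf 1\{u\le\beta_i\}}{\beta_i}\right),\qquad v^2=\sum_{i=1}^T(2i-1)\frac{1-\beta_i}{\beta_i}.$$

**Proposition 2** *Assume (2.3). Let $F^*$ be the distribution of $\mu+\sigma G(U)/v$, with $U$ uniform on $(0,1)$. Then $F^*\in\Omega$ and*

$$M^*(F^*)\ge b\sigma v\ge\sigma\sqrt{2Ab\ln(1+r)/r}.$$

The distribution $F^*$ has one more atom than $\phi$ has linear pieces. For $N=1$, it is the two-point distribution of Li et al. (2023), and $b\sigma v$ is the value in their equation (2.7). We do not use their optimality result.

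### 2.4 The Firm's Strategy

Let $A_0=\sum_jh_j(T_{j-1}+T_j)/2$ be the area under the polygon through all the points $P_j$. In the reduced system, $A_0=A$.

**Proposition 3** *Let $c=\sigma\sqrt{(b+10H_1)/(2A_0)}$. For every $F\in\Omega$, the echelon base-stock policy with levels*

$$s_j=\mu T_j+c\,\frac{T_{j-1}+T_j}{2}+\frac{9\sigma^2}{2c}\tag{2.5}$$

*has time-average cost at most $\sigma\sqrt{2A_0(b+10H_1)}$.*

Echelon safety stock in (2.5) grows linearly with the midpoint of the stage's lead-time interval. The proof rests on the following inequality, whose constants do not depend on the observation times.

**Lemma 1** *Let $S_n$ be a random walk whose iid steps have mean zero and variance $\sigma^2$. For all integers $0=T_0<T_1<\dots<T_N$ and all $c>0$,*

$$E\max_{1\le j\le N}\left(S_{T_j}-c\,\frac{T_{j-1}+T_j}{2}-\frac{9\sigma^2}{2c}\right)^+\le\frac{\sigma^2}{2c}.$$

For comparison, Kingman's bound states that

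$$E\sup_{n\ge0}(S_n-cn)\le\frac{\sigma^2}{2c}.\tag{2.6}$$

Lemma 1 keeps the same right side while moving the linear term of the boundary back to the midpoint of each interval. This move is what turns a staircase area into the area $A$.

## 3. Case with Capped Orders

### 3.1 A Sharp Distribution-Free Bound

Let $g$ be the greatest common divisor of $L_1,\dots,L_N$. Define

$$Q=2\sum_jH_jL_j-gH_1,\qquad c=\sigma\sqrt{b/Q},\qquad \eta=\frac{gc(b+H_1)}{2b}.$$

The firm tracks a deferred quantity $W(t)$, which is zero for $t\le1$ and otherwise satisfies

$$W(t)=\big(W(t-g)+D[t-g,t)-g(\mu+c)\big)^+.\tag{3.1}$$

The *capped policy* raises $Y_j(t)$ as close as possible to $s_j-W(t)$, where $s_j=(\mu+c)T_j-\eta$. After start-up, every stage orders the same quantity, and at most $g(\mu+c)$ units are ordered in any $g$ consecutive periods.

**Proposition 4** *Assume (2.3). For every $F\in\Omega$, the capped policy has time-average cost at most*

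$$\sigma\sqrt{bQ}=\sigma\sqrt{b\Big(2\sum_jH_jL_j-gH_1\Big)}.\tag{3.2}$$

For $N=1$, the level $s_1$ is Scarf's order quantity and (3.2) is Scarf's bound. In general, (3.2) is less than $\sqrt2$ times the Gallego–Özer expression.

No smaller factor is valid. Take equal lead times and equal $h_j$. Then $2A/\sum_jH_jL_j=2N/(N+1)$, and the lower bound in (2.4) approaches the factor $\sqrt2$ as $N\to\infty$ and $r\to0$.

### 3.2 Equilibrium in Long Chains

The bound (3.2) can also be approached while stockouts remain frequent. Let $K$ be a nonnegative integer random variable with mean $m<1$, finite variance $\varsigma^2$, and $\Pr(K\ge2)>0$. For iid copies $K_i$, put

$$\tau=\inf\{n\ge1:K_1+\dots+K_n\ge n\}.$$

Let $T_1<T_2<\cdots$ be the finite values that $\tau$ takes with positive probability. Consider the $N$-stage system with these cumulative lead times, $h_j=\Pr(\tau=T_j)$, and $b=\Pr(\tau>T_N)$.

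**Proposition 5** *Suppose $\rho^2\le(1-m)/m$, and let $F_K$ be the distribution of $\mu+\sigma(K-m)/\varsigma$. Then $F_K\in\Omega$ and (2.3) holds. As $N\to\infty$, the newsvendor ratio tends to $1-m$, and*

$$M^*(F_K),\quad \underline Z,\quad \overline Z,\quad \sigma\sqrt{bQ}$$

*all tend to $\sigma\varsigma$.*

Thus $F_K$ and the capped policy form an equilibrium in the limit. After shifting and scaling, Poisson and geometric distributions are limiting worst cases for suitable chains.

**Remark 1** *Theorem 1 cannot hold with $\hat b=b$ for all lead times. A three-stage example in the appendix shows that the constant 10 cannot be replaced by any number below $1/8$. We do not know the best constant.*

## 4. Numerical Study

Table 1 evaluates Theorem 1. Each entry, rounded up, bounds the percentage by which the worst-case cost of our policy exceeds $\underline Z$. The entries hold for every number of stages under (2.3).

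**Table 1** Guaranteed Gaps

| Newsvendor ratio $b/(b+H_1)$ | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Evenly spaced hull | 5.9% | 2.7% | 1.3% | 0.3% |
| Any lead times | 50% | 46% | 26% | 5.2% |

Consider three stages with $L_j=2$, $(H_1,H_2,H_3)=(1,0.4,0.1)$, $b=9$, and $\rho\le3$. Propositions 2 and 4 give

$$5.92\,\sigma\le\underline Z\le\overline Z\le6\,\sigma.$$

The capped policy uses $s_j=(\mu+1.5\sigma)T_j-5\sigma/3$. Holding all stock at stage 1 gives a Scarf bound of $7.35\sigma$. The Gallego–Özer approximation is $5.20\sigma$, which is below the optimal cost under $F^*$.

## 5. Applications and Extensions

### 5.1 Mis-specified Demand

Theorem 1 also bounds the error in the optimal cost when the demand distribution is mis-specified.

**Corollary 1** *Let $D$ and $D'$ be jointly distributed nonnegative random variables with finite variances and distributions $F$ and $F'$. With $\hat b$ as in Theorem 1,*

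$$|M^*(F)-M^*(F')|\le\sqrt{2A\hat b\,\operatorname{Var}(D-D')}.$$

Hence the Clark–Scarf optimal cost is Lipschitz in the quadratic Wasserstein distance, with constant $\sqrt{2A\hat b}$. Taking $F=F^*$ and $D'=\mu$ shows that this constant is optimal up to the gap in (2.4).

### 5.2 Two-Point Distributions

Let $\Omega_0$ be the set of two-point distributions in $\Omega$, the class used by Li et al. (2023).

**Corollary 2** *For every $N$ and $\varepsilon>0$, some $N$-stage system satisfying (2.3) has*

$$\underline Z\ge(1-\varepsilon)\sqrt N\sup_{F\in\Omega_0}M^*(F).$$

A firm facing a known two-point distribution can put its reserve at the stage best suited to that one surge size. When surges of several sizes are possible, it needs reserves at several stages.

## 6. Conclusion

Under iid demand and condition (2.3), the mean-variance game for a serial system has value $\sigma\sqrt{2A(b+O(H_1))}$, uniformly over the number of stages and the lead times. A stopping representation yields Nature's strategy, and two random-walk estimates yield the firm's policies. The best constant for unevenly spaced hulls remains open. So does a guarantee for distribution systems that is uniform in the number of retailers.

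## Appendix: Technical Proofs

### Proof of Proposition 1:

Define

$$C_t=bB(t)+\sum_jH_jI_j(t-T_{j-1}).$$

This moves each nonnegative cost term by at most $T$ periods. Therefore $M(\pi|F)=\limsup_n n^{-1}\sum_{t\le n}EC_t$.

Fix $t>T$. Put $X_i=D_{t-i}-\mu$, $B=B(t)$, and $V_j=Y_j(t-T_j)-\mu T_j$. Summing (2.1) gives

$$\sum_{k\le j}I_k(t-T_{k-1})-B=V_j-S_{T_j}.$$

In particular, $B\ge S_{T_j}-V_j$. If $EC_t<\infty$, then each $V_j$ is integrable, and summing with weights $h_j$ gives

$$EC_t=(b+H_1)EB+\sum_jh_jEV_j.\tag{A.1}$$

*Lower bound.* Attach a mark to each period's demand, drawing its extra coordinates independently of everything else given that demand. The decision $V_j$ precedes the periods $t-T_j,\dots,t-1$, so it is independent of their marks. For any calibrated rule,

$$EB\ge\sum_jE[S_{T_j}-V_j;J=j]=E[S_{T_J};J<\infty]-\sum_j\frac{h_j}{b+H_1}EV_j.\tag{A.2}$$

By (A.1), $EC_t\ge(b+H_1)E[S_{T_J};J<\infty]$ for every policy and every $t>T$.

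*Attainment.* Consider an echelon base-stock policy with levels $s_j=\mu T_j+y_j\ge0$. For $t>T$, we have $V_N=y_N$ and

$$V_{j-1}=\min\{y_{j-1},\,V_j-S_{T_j}+S_{T_{j-1}}\}.$$

It follows that

$$V_j=y_j-\Theta_j,\qquad \Theta_j=\max_{k\ge j}(S_{T_k}-S_{T_j}-y_k+y_j)\ge0,\qquad B=\max_j(S_{T_j}-y_j)^+.\tag{A.3}$$

Choose $y_1,y_2,\dots$ and $J$ successively. On $\{J\ge j\}$, stop if $S_{T_j}>y_j$, continue if $S_{T_j}<y_j$, and randomize at equality. Taking $y_j$ to be a suitable conditional quantile makes the conditional stopping probability $h_j/(b+H_j)\in(0,1)$. The resulting rule is calibrated, and $s_j\ge0$ because demands are nonnegative.

On $\{J=\infty\}$, we have $B=0$. On $\{J=j\}$, the maximum defining $B$ is attained at some $k\ge j$, so $B=S_{T_j}-V_j$. Thus (A.2) is an equality. Q.E.D.

### Proof of Proposition 2:

The function $\phi$ is convex and strictly decreasing, with $\phi(0)=\ln(1+r)$ and $\phi(T)=0$. Hence $0<\beta_1\le\dots\le\beta_T<1$ and $\prod_i\beta_i=b/(b+H_1)$. Direct calculation gives $EG(U)=0$ and

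$$EG(U)^2=\sum_{i,k}\left(\frac1{\max\{\beta_i,\beta_k\}}-1\right)=v^2.$$

The minimum of $G$ is $-a$, where $a=\sum_i(1/\beta_i-1)$. We have $a\le\prod_i\beta_i^{-1}-1=r$ and $a\le v^2$. By (2.3), $\sigma a/v\le\sigma\sqrt r\le\mu$. Thus $F^*\in\Omega$.

Replace $H_j$ by $H_j'=b(e^{\phi(T_{j-1})}-1)\le H_j$. This leaves $H_1$ unchanged and cannot raise the optimal cost. Use uniform marks $U_i$, with $X_i=\sigma G(U_i)/v$. Let $J$ be the first $j$ such that $U_i>\beta_i$ for some $i\le T_j$. Then

$$\Pr(J>j)=e^{\phi(T_j)-\phi(0)}=\frac{b+H'_{j+1}}{b+H_1},$$

so $J$ is calibrated for the new costs. Steps after stopping have mean zero, which gives $E[S_{T_J};J<\infty]=-E[S_T;J=\infty]$. Proposition 1 now yields

$$M^*(F^*)\ge-b\sum_iE[X_1\mid U_1\le\beta_i]=b\,E[X_1G(U_1)]=b\sigma v.$$

Finally, $1/\beta_i-1\ge\phi(i-1)-\phi(i)$, so $v^2\ge2\int_0^T\phi$. Concavity of the logarithm gives $\ln(1+H_j/b)\ge H_j\ln(1+r)/H_1$. Hence $\phi$ is at least $\ln(1+r)/H_1$ times the hull, and $b^2v^2\ge2Ab\ln(1+r)/r$. Q.E.D.

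### Proof of Lemma 1:

Divide the steps by $c$, so that $c=1$. Put $y_j=(T_{j-1}+T_j)/2$, $L_j=T_j-T_{j-1}$, $T=T_N$, and $\delta=9\sigma^2/2$. By Jensen's inequality,

$$f(z)=\frac1{2\delta}\int_0^{2\delta}(z-u)^+du\ \ge\ (z-\delta)^+.$$

The function $f$ is nondecreasing and vanishes on $(-\infty,0]$.

*Step 1: reduction to one step of the walk.* For $1\le i\le T$, let

$$m_i=\max_{j:\,T_j\ge i}(S_{T_j}-S_i-y_j).$$

This variable is independent of $X_i$. For $i<T$, it equals $X_{i+1}+m_{i+1}$ or the maximum of that quantity and a negative constant. Thus $f(m_i)=f(X_{i+1}+m_{i+1})$, while $f(m_T)=0$. Telescoping and using the common distribution of the steps, we obtain

$$Ef\Big(\max_j(S_{T_j}-y_j)\Big)=E[\psi(X_1)-\psi(0)],\qquad \psi(x)=\sum_{i=1}^TEf(x+m_i).$$

Since $EX_1=0$, it suffices to prove

$$\psi(x)-\psi(0)-x\psi'(0)\le x^2/2\quad\text{for all real }x.\tag{A.4}$$

Set $\Lambda(s)=\sum_i\Pr(m_i>-s)$. Then

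$$\psi'(x)=\frac1{2\delta}\int_{x-2\delta}^x\Lambda(s)\,ds.\tag{A.5}$$

*Step 2: negative $x$.* Let $\overline W$ have the distribution of $\sup_{n\ge0}(S_n-n/2)$ and be independent of the walk. By (2.6), $E\overline W\le\sigma^2$. Because $y_j\ge T_j/2$, the variable $m_i$ is stochastically at most $\overline W-i/2$. Hence $\Lambda(0)\le2\sigma^2$. By (A.5), $\psi''\le\Lambda(0)/(2\delta)<1$ almost everywhere on $(-\infty,0]$. This proves (A.4) for $x\le0$.

*Step 3: a bound on the integral of $\Lambda$.* Fix $x>0$ and write $\chi(z)=\min\{z^+,x\}$. We claim that

$$\Psi(x):=\int_0^x\Lambda(s)\,ds=\sum_iE\chi(x+m_i)\le\frac{x^2}2+\delta x.\tag{A.6}$$

First consider the indices $i\le2x$. If $T_{j-1}<i\le T_j$, then $m_i=S_{T_j}-S_i-y_j+\Theta_j$, with $\Theta_j$ as in (A.3). The variable $\Theta_j$ is independent of $S_{T_j}-S_i$. It is stochastically at most $\overline W$, because $y_k-y_j\ge(T_k-T_j)/2$ for $k\ge j$. We may therefore replace it by $\overline W$ and condition on $\overline W=w$.

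The function

$$e_j(z)=\frac1{L_j}\int_{T_{j-1}}^{T_j}(z-s)^+ds$$

dominates $(z-y_j)^+$, and its derivative is $(1/L_j)$-Lipschitz. The variance of $S_{T_j}-S_i$ is at most $L_j\sigma^2$. Consequently,

$$E\chi(x+w+S_{T_j}-S_i-y_j)\le e_j(x+w)+\sigma^2/2.$$

There are at most $2x$ such indices, and $\sum_jL_je_j(x+w)\le(x+w)^2/2$. Their total is thus at most $(x+w)^2/2+x\sigma^2$. It is also at most $2x^2$, because $\chi\le x$. Use the first bound when $w\le x$ and the second when $w>x$. In both cases the total is at most

$$x^2/2+\tfrac32xw+x\sigma^2.$$

For the indices $i>2x$, replace $m_i$ by $\overline W-i/2$. Since $\chi(x-i/2)=0$ for these indices and $\chi$ is nondecreasing,

$$
\begin{aligned}
\sum_{i>2x}\chi(x+w-i/2)&\le\sum_{i\ge1}\big[\chi(x+w-i/2)-\chi(x-i/2)\big]\\
&=\int_0^x\big(\lfloor2s+2w\rfloor-\lfloor2s\rfloor\big)\,ds\ \le\ 2xw.
\end{aligned}
$$

The last inequality holds because the integral of the fractional part over an interval of given length is smallest when the interval starts at an integer. Adding the two bounds and using $E\overline W\le\sigma^2$ proves (A.6).

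*Step 4: positive $x$.* For $s\ge0$, equation (A.5) gives

$$\psi'(s)-\psi'(0)\le\frac{\Psi(s)-\Psi((s-2\delta)^+)}{2\delta}.$$

After integration, (A.6) bounds the left side of (A.4) by

$$\frac1{2\delta}\int_{(x-2\delta)^+}^x\left(\frac{s^2}2+\delta s\right)ds.$$

For $x\le2\delta$, this equals $x^3/(12\delta)+x^2/4\le5x^2/12$. For $x>2\delta$, it equals $x^2/2-\delta^2/3$. This completes the proof of (A.4). Q.E.D.

### Proof of Proposition 3:

Apply (A.1) and (A.3), using $\Theta_j\ge0$ and Lemma 1. For $t>T$,

$$EC_t\le(b+H_1)\frac{\sigma^2}{2c}+cA_0+H_1\frac{9\sigma^2}{2c}=cA_0+\frac{(b+10H_1)\sigma^2}{2c}.$$

Substituting $c$ gives the result. Q.E.D.

### Proof of Proposition 4:

*Feasibility.* Since $Q\ge gH_1$, condition (2.3) gives $cH_1/b\le\mu$. Hence $\eta\le g(\mu+c)/2$, and all $s_j$ are positive. Iterating (3.1) gives

$$W(t)=\max_{k\ge0}\{D[t-kg,t)-kg(\mu+c)\}.$$

Thus $W(t)\le W(t-1)+D_{t-1}$, so the policy never calls for a negative order. Moreover, for every nonnegative multiple $\ell$ of $g$,

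$$W(t)\ge W(t-\ell)+D[t-\ell,t)-\ell(\mu+c).\tag{A.7}$$

Taking $\ell=L_j$ shows that stage $j-1$ meets its target at time $t$ whenever stage $j$ met its target at time $t-L_j$. Stage $N$ always meets its target. Therefore, for $t>T$,

$$V_j=cT_j-\eta-W(t-T_j).$$

*Cost.* Put $a=gc$ and $R=W(t-g)+D[t-g,t)-g\mu$. Let $u=\min\{R,a\}$ and $w=W(t)=(R-a)^+$. Then

$$R=u+w,\qquad R^2-w^2=u^2+2aw.$$

Applying (A.7) at time $t-g$ with $\ell=L_1-g$ gives

$$B(t)\le(R-a+\eta)^+=w+(u-a+\eta)^+.$$

Now use $z^+\le(z+\eta)^2/(4\eta)$, together with $(b+H_1)/(4\eta)=b/(2a)$ and $2\eta-a=aH_1/b$. We obtain

$$(b+H_1)B(t)\le\frac b{2a}(R^2-w^2)+H_1R+\frac{aH_1^2}{2b}.\tag{A.8}$$

The maximum formula shows that $W(t)$ is stochastically nondecreasing in $t$. It has a finite second moment for each $t$. Since $W(t-g)$ is independent of $D[t-g,t)$,

$$E(R^2-w^2)=EW(t-g)^2+g\sigma^2-EW(t)^2\le g\sigma^2.$$

In particular, $2aEW(t)\le g\sigma^2$, so $EW(t)$ has a finite limit.

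Substitute (A.8) into (A.1). The terms $H_1ER=H_1EW(t-g)$ and $-\sum_jh_jEW(t-T_j)$ cancel in the limit. Since $\sum_jh_jT_j=\sum_jH_jL_j$,

$$\limsup_tEC_t\le\frac{b\sigma^2}{2c}+\frac{aH_1^2}{2b}+c\sum_jH_jL_j-H_1\eta=\frac{b\sigma^2}{2c}+\frac{cQ}2=\sigma\sqrt{bQ}.$$

Q.E.D.

### Proof of Theorem 1:

The lower bounds follow from Proposition 2 and $\ln(1+r)\ge r-r^2/2$.

For the upper bounds, pass to the reduced system, in which $2A=\sum_j(H_j+H_{j+1})L_j$. Proposition 3 gives the bound with $b+10H_1$. Since $Q\le4A$, Proposition 4 gives the bound with $2b$.

If the hull is evenly spaced, retain only the stages in its evenly spaced polygon. All lead times then equal $g$, so $Q=2A$. Proposition 4 gives the bound with $b$. Q.E.D.

### Proof of Proposition 5:

We use time reversal for random walks (Feller 1971, Chapter XII). Let $\Gamma_n=\sum_{i\le n}(K_i-1)$, and let $\nu_k$ be the first time that this walk hits $-k$, with $\nu_0=0$. Downward steps have size one, so Wald's identity gives $E\nu_k=k/(1-m)$. Reversing the first $n$ steps gives

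$$\Pr(\tau>n,\ \Gamma_n=-k)=\Pr(\nu_k=n).$$

From position $-k$, the walk stops at the next step exactly when $K>k$. Put $q=E[K(K-1)]/2$. Summing over $n$ and $k\ge0$ yields

$$
\begin{aligned}
\Pr(\tau<\infty)&=\sum_k\Pr(K>k)=m,\\
E[\Gamma_\tau;\tau<\infty]&=\sum_kE(K-1-k)^+=q,\\
E[\tau-1;\tau<\infty]&=\sum_k\frac{k\Pr(K>k)}{1-m}=\frac q{1-m}.
\end{aligned}
$$

Since $2q+m(1-m)=\varsigma^2$, we conclude that

$$E\Big[\sum_{i\le\tau}(K_i-m);\tau<\infty\Big]=\varsigma^2=(1-m)E[2\tau-1;\tau<\infty].\tag{A.9}$$

The variable $\nu_1$ is unbounded and $\Pr(K>1)>0$, so $\tau$ has infinitely many possible finite values. Also $T_1=1$, so $g=1$. The inequality $\varsigma^2\ge m(1-m)$ gives $F_K\in\Omega$. The inequality $b/H_1\ge(1-m)/m$ gives (2.3).

Here $b+H_1=1$, and stopping at $\tau$ when $\tau\le T_N$ is a calibrated rule. By Proposition 1 and (A.9), $\liminf_NM^*(F_K)\ge\sigma\varsigma$. On the other hand,

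$$bQ=\Pr(\tau>T_N)\,E[2\tau-1;\tau\le T_N]\longrightarrow\varsigma^2.$$

The claim follows from $M^*(F_K)\le\underline Z\le\overline Z\le\sigma\sqrt{bQ}$. Q.E.D.

### Proof of Remark 1:

Use the construction of Section 3.2 with $N=3$. Let $K=2$ with small probability $\epsilon$ and $K=0$ otherwise. Then

$$(T_1,T_2,T_3)=(1,2,4),\qquad(h_1,h_2,h_3)=\big(\epsilon,\ \epsilon(1-\epsilon),\ \epsilon^2(1-\epsilon)^2\big).$$

All the points $P_j$ lie on the hull. Up to terms of order $\epsilon^3$, we have $H_1=2\epsilon$, $b=1-2\epsilon$, and $2A=h_1+3h_2+6h_3=4\epsilon+3\epsilon^2$. Proposition 1 gives

$$\frac{\underline Z^2}{\sigma^2}\ge\frac{\big[h_1(2-2\epsilon)+h_2(2-4\epsilon)+h_3(4-8\epsilon)\big]^2}{4\epsilon(1-\epsilon)}=4\epsilon-4\epsilon^2+O(\epsilon^3).$$

Hence $\underline Z^2/(2A\sigma^2)\ge b+H_1/8-O(\epsilon^2)$. Q.E.D.

### Proof of Corollary 1:

Use marks that contain the pair $(D,D')$, and take a rule $J$ that attains (2.2) for $F$. Proposition 1 gives

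$$M^*(F)-M^*(F')\le(b+H_1)E[S''_{T_J};J<\infty],$$

where $S''$ is the walk whose steps are the centered differences $D-D'$.

Suppose first that these steps are bounded below. Adding a large constant turns them into nonnegative demands satisfying (2.3). Proposition 1 and Theorem 1 then bound the right side by $\sqrt{2A\hat b\operatorname{Var}(D-D')}$.

In general, truncate the differences from below, center them, and pass to the limit in $L^2$. Exchanging $F$ and $F'$ completes the proof. Q.E.D.

### Proof of Corollary 2:

Take an integer $R\ge3$, and let $T_j=R^j$ and $H_j=R^{-j}$ for $1\le j\le N$. The slopes $h_j/L_j$ decrease, so $2A\ge\sum_jH_jL_j\ge N(1-1/R)$. By Theorem 1,

$$\liminf_{b\to\infty}\frac{\underline Z}{\sigma\sqrt b}\ge\sqrt{N(1-1/R)}.$$

A distribution in $\Omega_0$ takes the value $\ell+\Delta$ with probability $p$ and the value $\ell$ otherwise, where $\Delta=\sigma/\sqrt{p(1-p)}$.

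If $p>b^{-1/2}$, use the levels $s_i=(\ell+\Delta)T_i$. After start-up no shortage occurs, and the cost is $\sum_jH_jL_j\Delta(1-p)\le\sigma Nb^{1/4}$.

If $p\le b^{-1/2}$, choose $j\in\{1,\dots,N+1\}$ and use $s_i=\ell T_i+\Delta\mathbf 1\{i\ge j\}$. Only stage $j$ holds stock, and it holds at most $\Delta$. By (A.3), $EB\le\Delta(pT_{j-1}+p^2T^2)$. With $\lambda=bp$, the cost is at most

$$\frac{\sigma\sqrt b}{\sqrt{1-p}}\left(\frac{H_j+\lambda T_{j-1}}{\sqrt\lambda}+T^2b^{-1/4}\right).$$

Choose $j=1$ if $\lambda\ge R^{-2}$ and $j=N+1$ if $\lambda\le R^{-2N}$. Otherwise choose $j$ with $R^{-2j}\le\lambda\le R^{-2j+2}$. The first term in parentheses is at most 1 in the first two cases. In the third, it is convex in $\ln\lambda$ and equals $1+1/R$ at both endpoints. Therefore

$$\limsup_{b\to\infty}\ \sup_{F\in\Omega_0}\frac{M^*(F)}{\sigma\sqrt b}\le1+\frac1R.$$

Taking $R$ large and then $b$ large proves the claim. Q.E.D.
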